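# THE COST OF AN UNKNOWN FAMILY IN RANKING AND SELECTION UNDER MONOTONE LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-budget ranking and selection when the sampling distributions belong to one unknown family with monotone likelihood ratio. No moments are assumed. We construct an online filter that converts the observations into half as many synthetic normal observations. Consider any translation-invariant sequential strategy with exponentially small error for normal alternatives of known common variance. Run through the filter, it retains half of its large deviation rate in every regular family, to first order as all alternatives approach one another, with gaps measured by Fisher information. The fraction one half is best possible, already for two alternatives. For arbitrary gaps and without regularity, a second algorithm comes within a factor $O(\log M)$ of the best rate available when all $M$ distributions are known and only their labels are hidden. The logarithm cannot be removed.

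## 1 INTRODUCTION

In ranking and selection (R&S), a budget of $n$ independent observations is divided among $M\ge2$ alternatives with distributions $F=(F_1,\dots,F_M)$, and one alternative is then selected as the best. Let $\mathrm{PFS}_n$ be the probability that a strategy $S$ selects falsely. Its *rate* is
$$R_S(F)=\liminf_{n\to\infty}-\frac1n\log \mathrm{PFS}_n .$$
Chen (2023) supposes that all $F_x$ come from the same unknown family, and proposes an algorithm for learning the optimal static allocation of Glynn and Juneja (2004). That paper closes by asking which rates sequential strategies can attain. Behind this question lies another: how much of the rate is lost because the family is unknown?

Earlier work follows two routes. The first studies a known family. Strategies such as that of Chen and Ryzhov (2023) recover the optimal allocation, but Li and Wan (2026) show that doing so forces rate zero in several standard families. For $M\ge3$, no strategy attains the Glynn–Juneja rate throughout a natural exponential family (Goldberger 2026). The second route allows unrelated distributions. Barrier et al. (2023) bound the rate of successive rejects through the rate functions of sample means. Kagrecha et al. (2022) show that consistency without tail bounds forces rate zero on some heavy-tailed instances. Cho and Kallus (2026) obtain normal sample complexities for bounded outcomes under an asymptotic fixed-confidence guarantee. None of these uses a shared but unknown family.

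A shared family restricts nothing until it is given some structure. We assume a monotone likelihood ratio. This covers the normal family with common variance, the Bernoulli, Poisson and exponential families, and the lognormal family with common shape. It excludes normal alternatives with unequal variances. We obtain two main results.

First, on hard instances of regular families, ignorance of the family costs at most a factor of two relative to normal theory. Since no single normal strategy is best, we prove this for every translation-invariant one with positive rates, using one filter (Theorem 1). For two alternatives, the factor two is unavoidable (Theorem 2).

Second, we treat arbitrary gaps without regularity. Every static allocation has a rate bound in terms of Hellinger distances (Theorem 3). For sequential allocation, let $f_{(k)}$ be the density of the $k$th best alternative and put
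$$\Gamma(F)=\min_{2\le k\le M}\Big\{-\log\int f_{(1)}^{1/k}f_{(k)}^{1-1/k}\Big\}. \tag{1}$$
One algorithm attains rate at least of order $\Gamma(F)/\log M$ on every such instance (Theorem 4). A strategy that knows the distributions up to relabeling cannot guarantee more than $20\,\Gamma(F)$ (Theorem 5).

Several ingredients are classical.

- Asking what fraction of an informed error exponent is universally attainable is the competitive minimax approach of Feder and Merhav (2002).
- Our basic statistic is the order-restricted likelihood ratio of Dykstra et al. (1995).
- Unknown scores are estimated in adaptive inference (Stone 1975; Behnen and Neuhaus 1989), and normal experiments are simulated in asymptotic equivalence theory (Nussbaum 1996). The approximations used there do not preserve exponentially small probabilities.
- The filter uses recursive residuals (Brown et al. 1975).
- Algorithm 2 uses the schedule of Audibert et al. (2010), who also proved a Bernoulli counterpart of Theorem 5.

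Section 2 introduces the model and the statistic. Section 3 presents the algorithms and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2 PRELIMINARIES

### 2.1 Ordered Families and Large Deviation Rates

For distributions $F,F'$ with densities $f,f'$, write $F\succeq F'$ if $f(w)f'(w')\le f(w')f'(w)$ for all $w<w'$. This implies that $F$ is stochastically larger than $F'$.

**Assumption 1** The $F_x$ have densities with respect to a common measure, and can be ordered so that $F_{(i)}\succeq F_{(j)}$ for all $i<j$, with $F_{(1)}\ne F_{(2)}$.

The best alternative $x^*$ is the one with distribution $F_{(1)}$. It has the strictly largest mean whenever the means are finite. Theorems 1 and 2 use a local smoothness condition.

**Assumption 2** The family $(F_\theta)$, indexed by $\theta$ near $0$, consists of distinct distributions increasing in the order $\succeq$. The densities $f_\theta=dF_\theta/dF_0$ exist, and $(f_\theta-1)/\theta\to g$ in $L^p(F_0)$ for every $p<\infty$ as $\theta\to0$, where $\mathbb E_{F_0}g^2=1$.

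We call such a family *regular*. Its score $g$ has mean zero and can be taken nondecreasing. The condition $\mathbb E_{F_0} g^2=1$ expresses $\theta$ in units of Fisher information. Every nondegenerate exponential family with a nondecreasing sufficient statistic is regular around each interior point, after rescaling the parameter.

All our algorithms record only the cell in which an observation falls. For budget $n$, cut the line at the points $i2^{-\ell}$, $|i|\le4^\ell$, where $\ell=\lfloor\frac14\log_2n\rfloor$. There are at most $2\sqrt n+2$ cells, and grouping into cells preserves $\succeq$. For $0<s<1$, define
$$C_s(F,F')=-\log\int f^s(f')^{1-s},\qquad h^2(F,F')=\int(\sqrt f-\sqrt{f'})^2 .$$
The partitions are nested and generate the Borel sets. By martingale convergence, both quantities are therefore the limits of their grouped versions.

We use the method of types (Dembo and Zeitouni 1998, Section 2.1). A sample of size $N\le n$ from a grouped distribution $F$ has empirical distribution $P$ with probability at most $e^{-N\,\mathrm{KL}(P\|F)}$, and there are at most $(n+1)^{2\sqrt n+2}$ possible $P$.

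All our impossibility results use the following standard change of measure. Here $N_x$ is the number of observations from alternative $x$.

**Lemma 1** Let $\lambda=(\lambda_1,\dots,\lambda_M)$ be distributions. Let $F^1,\dots,F^q$ be instances with unique best alternatives and all $\mathrm{KL}(\lambda_x\|F^i_x)$ finite. Suppose that for every $n$, all counts with $\sum_xN_x\le n$, and every alternative $y$, there is an $i$ such that $y$ is not best in $F^i$ and $\sum_xN_x\mathrm{KL}(\lambda_x\|F^i_x)\le nc_i$. Then every strategy has $R_S(F^i)\le c_i$ for some $i$.

*Proof.* Run $S$ under $\lambda$ and fix $\varepsilon>0$. By the strong law, with probability tending to one, each log-likelihood ratio of $\lambda$ to $F^i$ is within $n\varepsilon$ of $\sum_xN_x\mathrm{KL}(\lambda_x\|F^i_x)$, simultaneously for all counts up to $n$. Hence, for some $i$ and infinitely many $n$, the following event has probability at least $1/(2q)$: the selection is false for $F^i$, and the log-likelihood ratio is at most $n(c_i+\varepsilon)$. Under $F^i$, this event has probability at least $e^{-n(c_i+\varepsilon)}/(2q)$. Let $\varepsilon\downarrow0$. ∎

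### 2.2 An Isotonic Measure of Evidence

Let $P,Q$ be distributions on the cells. Take weights $\alpha,\beta>0$ with $\alpha+\beta=1$, and put $\nu=\alpha P+\beta Q$. For a function $\phi$ with values in $[0,1]$, define
$$\mathcal L(\phi)=\alpha\,\mathbb E_P\log\frac\phi\alpha+\beta\,\mathbb E_Q\log\frac{1-\phi}\beta .$$
Let $J^+$ and $J^-$ be the maxima of $\mathcal L$ over nondecreasing and nonincreasing $\phi$, respectively. They measure the evidence that $P$ lies above, or below, $Q$. Also put
$$J=\alpha\,\mathrm{KL}(P\|\nu)+\beta\,\mathrm{KL}(Q\|\nu).$$

We recall two facts about isotonic regression (Robertson et al. 1988, Chapter 1). First, $J^+$ is attained by the isotonic regression $\phi^+$ of $\alpha P/\nu$ with weights $\nu$, which is computed by pooling adjacent violators. Second, if $A$ is an initial segment of a level set of $\phi^+$, then
$$\alpha P(A)\ge\phi^+\nu(A),\quad\text{with equality when $A$ is the whole level set.} \tag{2}$$
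In particular $\mathbb E_\nu\phi^+=\alpha$. The maximizer $\phi^-$ for $J^-$ has the same mean.

**Lemma 2** Let $F,G$ be distributions on the cells, and let $K=\alpha\mathrm{KL}(P\|F)+\beta\mathrm{KL}(Q\|G)$.

(a) $J^++J^-\le J$.

(b) If $G\succeq F$, then $J^+\le K$.

(c) If $F\succeq G$, then $K\ge J-2J^++\alpha\beta\,h^2(F,G)$.

*Proof.* (a) Consider the probability vector $(\alpha P,\beta Q)$ on two copies of the cells. The quantity $J-J^+-J^-$ is its relative entropy with respect to
$$\big(\nu\phi^+\phi^-/\alpha,\ \ \nu(1-\phi^+)(1-\phi^-)/\beta\big).$$
Oppositely monotone functions have nonpositive covariance, so this measure has mass at most $\alpha+\beta=1$. The relative entropy is therefore nonnegative.

(b) Apply the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|F)+\log\mathbb E_Fe^f$ to both terms of $\mathcal L$, and use concavity of the logarithm. For nondecreasing $\phi$, this gives
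$$\mathcal L(\phi)\le K+\log(\mathbb E_F\phi+1-\mathbb E_G\phi)\le K.$$

(c) Assume $K<\infty$. Put $\omega=(\alpha\sqrt F+\beta\sqrt G)^2$ and $\phi=\alpha\sqrt{F/\omega}$, which is nondecreasing. Then $F=\omega\phi^2/\alpha^2$ and $G=\omega(1-\phi)^2/\beta^2$. Consequently,
$$K=J+\sum\nu\log(\nu/\omega)-2\mathcal L(\phi)\ \ge\ J-\log\sum\omega-2J^+ .$$
Finally, $\sum\omega=1-\alpha\beta h^2(F,G)$. ∎

## 3 MAIN RESULTS

### 3.1 Point Estimation of Positions in an Unknown Family

Let $P_1,\dots,P_T$ be the empirical distributions of successive blocks of equal size. Different blocks may come from different alternatives. We assign each block a real position as soon as it is observed.

A bar denotes a running average, as in $\bar P_t=t^{-1}\sum_{i\le t}P_i$. For $t\ge2$, let $J_t$ and $J_t^\pm$ be the statistics of Section 2.2 for $P=P_t$, $Q=\bar P_{t-1}$ and $\alpha=1/t$. Define
$$u_t=\sqrt{2tJ_t^+},\quad v_t=\sqrt{2tJ_t^-},\quad m_1=0,\quad m_t=\bar m_{t-1}+\sqrt{\tfrac t{t-1}}\,(u_t-v_t). \tag{3}$$
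These positions involve neither a base distribution nor a score. Nevertheless, they are accurate for all choices of both at once.

**Lemma 3** Let $G$ be a distribution on the cells. Let $g$ be nondecreasing, with $|g|\le B$, $\mathbb E_Gg=0$ and $\mathbb E_Gg^2=1$. Write $G_\theta=e^{\theta g-\psi(\theta)}G$, where $\psi(\theta)=\log\mathbb E_Ge^{\theta g}$. Suppose that $|\theta_t|\le\delta\le1$ for all $t$, and that
$$K:=\sum_{t=1}^T\mathrm{KL}(P_t\|G_{\theta_t})\le\delta^2T .$$
Then, for a constant $C$ depending only on $B$,
$$\min_{c\in\mathbb R}\sum_{t=1}^T(m_t-\theta_t-c)^2\le4K+C\delta^{5/2}T .$$

*Proof.* The value of $C$ may change from line to line. For a real sequence $y$, let $\hat y_t=\sqrt{(t-1)/t}\,(y_t-\bar y_{t-1})$. These recursive residuals satisfy
$$\sum_{t\ge2}\hat y_t\hat z_t=\sum_{t\ge1}(y_t-\bar y_T)(z_t-\bar z_T). \tag{4}$$
By (3), $\hat m_t=u_t-v_t$. Put $a_t=\mathbb E_{P_t}g$ and $\Lambda=\sum_t\mathrm{KL}(P_t\|G)$. Then
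$$K=\Lambda-\sum_t\theta_ta_t+\sum_t\psi(\theta_t). \tag{5}$$
The entropy inequality gives $2\theta_ta_t\le\mathrm{KL}(P_t\|G)+\psi(2\theta_t)$. Since $\psi\ge0$, we obtain $\Lambda\le2K+\sum_t\psi(2\theta_t)\le C\delta^2T$.

We first decompose $K$ over the blocks. Summing the identities
$$\mathrm{KL}(P_t\|G)+(t-1)\mathrm{KL}(\bar P_{t-1}\|G)=tJ_t+t\,\mathrm{KL}(\bar P_t\|G)$$
and applying Lemma 2(a) yields
$$\Lambda\ge\tfrac12\sum_{t\ge2}(u_t^2+v_t^2)+T\,\mathrm{KL}(\bar P_T\|G),\qquad \mathrm{KL}(\bar P_t\|G)\le\Lambda/t. \tag{6}$$
Also, $\mathrm{KL}(\bar P_T\|G)\ge\bar\theta_T\bar a_T-\psi(\bar\theta_T)$ and $\psi(\theta)=\theta^2/2+O(|\theta|^3)$. Combining (4)–(6) gives
$$K\ge\sum_{t\ge2}\Big[\tfrac12(u_t^2+v_t^2)-\hat\theta_t\hat a_t+\tfrac12\hat\theta_t^2\Big]-C\delta^3T. \tag{7}$$

Next we bound $\hat a_t$. With $\alpha=1/t$ and $\gamma>0$, take $\phi=\alpha e^{\gamma g}/(\alpha e^{\gamma g}+\beta)$ in the definition of $J_t^+$. This gives
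$$J_t^+\ge\alpha\beta\gamma(a_t-\bar a_{t-1})-\mathbb E_{\bar P_t}\log(\alpha e^{\beta\gamma g}+\beta e^{-\alpha\gamma g}).$$
Bernstein's bound for a centered Bernoulli variable is
$$\log(\alpha e^{\beta z}+\beta e^{-\alpha z})\le\frac{\alpha\beta z^2}{2(1-|z|/3)},\qquad|z|<3.$$
Put $\sigma_t^2=\mathbb E_{\bar P_t}g^2$ and $y=\gamma\sqrt\beta$. Since $t\alpha=1$ and $\beta\ge1/2$, we get
$$y\hat a_t\le\frac{u_t^2}2+\frac{y^2\sigma_t^2}{2(1-By)},\qquad0<y<1/B.$$
Optimizing over $y$, and repeating the argument with $-g$ and $J_t^-$, gives
$$-\sigma_tv_t-Bv_t^2/2\ \le\ \hat a_t\ \le\ \sigma_tu_t+Bu_t^2/2 .$$
Thus $\hat a_t$ is within $e_t=|\sigma_t-1|w_t+Bw_t^2/2$ of the interval $[-v_t,u_t]$, where $w_t=(u_t^2+v_t^2)^{1/2}$.

These errors are small in total. Let $V_t\le1$ be the total variation distance between $\bar P_t$ and $G$. Then $|\sigma_t-1|\le|\sigma_t^2-1|\le B^2V_t$. By Pinsker's inequality and (6),
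$$\sum_tV_t^2\le\sum_tV_t\le2\sqrt{\Lambda T}\le C\delta T,\qquad\sum_tw_t^2\le2\Lambda\le C\delta^2T.$$
Since $|\hat\theta_t|\le2\delta$, the Cauchy–Schwarz inequality gives $\sum_t|\hat\theta_t|e_t\le C\delta^{5/2}T$.

Finally, let $a\in[-v,u]$. For $\theta\ge0$,
$$\tfrac12(u^2+v^2)-\theta a+\tfrac12\theta^2\ge\tfrac12\big[(u-\theta)^2+v^2\big]\ge\tfrac14(u-v-\theta)^2 .$$
The outer inequality holds for $\theta<0$ by symmetry. Therefore (7) implies
$$K\ge\tfrac14\sum_{t\ge2}(\hat m_t-\hat\theta_t)^2-C\delta^{5/2}T,$$
and (4) completes the proof. ∎

### 3.2 The Isotonic Filter

Let $S$ be a strategy for alternatives $\mathcal N(\theta_x,1)$, and write $R^{\mathcal N}_S(\theta)$ for its rate at $\theta=(\theta_1,\dots,\theta_M)$. Call $S$ *translation-invariant* if, for every budget, adding one constant to all means leaves its PFS unchanged. Algorithm 1 runs $S$ as a black box on synthetic data. For budgets so small that $T\le M$, it may act arbitrarily.

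---

**Algorithm 1** Isotonic Filter, $\mathrm{IF}(S)$

**Step 0:** Set $T=\lfloor n^{1/4}\rfloor$, $N=\lfloor n/(2T)\rfloor$ and $t=0$. Give each alternative an empty queue. Start $S$ with budget $(T-M)N$.

**Step 1:** When $S$ requests an observation from $x$, supply it from the queue of $x$. If that queue is empty, first perform Steps 2 and 3.

**Step 2:** Increase $t$ by one and set $x_t=x$. Draw $2N$ real observations from $x$, with empirical distribution $P_t$. Compute $m_t$ by (3).

**Step 3:** Independently draw standard normals $\xi_1,\dots,\xi_N$, and $U$ uniform on $[-1/N,1/N]$. Place the $N$ values $m_t+U+\xi_i-\bar\xi_N$ in the queue of $x$.

**Step 4:** When $S$ stops, return its selection.

---

At most $T$ blocks are drawn, so at most $n$ real observations are used.

### 3.3 Optimality of the Filter

**Theorem 1** Let $S$ be translation-invariant, with a positive rate at every unit-variance normal instance that has a unique best alternative. Then, for every family satisfying Assumption 2,
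$$R_{\mathrm{IF}(S)}(F_{\theta_1},\dots,F_{\theta_M})\ \ge\ \tfrac12R^{\mathcal N}_S(\theta)-o(\delta^2)\qquad\text{as }\delta=\max_x|\theta_x|\to0,$$
uniformly over $\theta$ with a unique largest coordinate.

*Proof.* Apply Lemma 1 to the normal instance $\theta$ and the instance $\lambda$ obtained by exchanging its best coordinate with another. Take the constants $2\delta^2$ and $0$, respectively. Since the rate at $\lambda$ is positive, $R^{\mathcal N}_S(\theta)\le2\delta^2$.

Suppose first that $F_\theta\propto e^{\theta g}F_0$, where $g$ is constant on the cells for all large $n$. For convenience, after $S$ stops, draw unused blocks from alternative 1 until there are exactly $T$.

Fix a history $\mathcal H=(x_t,P_t)_{t\le T}$. There are $\exp(O(n^{3/4}\log n))$ histories. Each determines the positions $m_t$ and the cost $K=\sum_t\mathrm{KL}(P_t\|F_{\theta_{x_t}})$, computed on the cells. The real observations are independent of the auxiliary randomness, so
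$$\mathbb P(\mathcal H,\text{ false selection})\le e^{-2NK}\,q_{\mathcal H}. \tag{8}$$
Here $q_{\mathcal H}$ is the probability that synthetic blocks with these fixed positions lead $S$ to request the blocks in the order $(x_t)$ and to select falsely. Histories with $K>\delta^2T$ contribute at most $e^{-n\delta^2+o(n)}$ in total.

For the other histories, compare a synthetic block at position $m$ with $N$ independent $\mathcal N(\mu,1)$ observations. In both, the residuals have the same law and are independent of the block mean. The likelihood ratio is thus the ratio of the densities of the block means, which is at most
$$\sqrt{\pi N/2}\;e^{N(|m-\mu|+1/N)^2/2}\le4\sqrt N\,e^{(N+1)(m-\mu)^2/2}.$$
Use $\mu=\theta_{x_t}+c$ for block $t$, where $c$ is the minimizer in Lemma 3. Let $p_n$ be the PFS of $S$ at the normal instance $\theta$ with budget $(T-M)N$. By translation invariance, $p_n$ is also its PFS after the shift $c$. Lemma 3 now gives
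$$q_{\mathcal H}\le(4\sqrt N)^T\exp\{2(N+1)K+C\delta^{5/2}n\}\,p_n .$$
The factor $e^{2NK}$ cancels the one in (8), and $K\le T=o(n)$. Summing over histories yields
$$\mathrm{PFS}_n\le e^{-n\delta^2+o(n)}+e^{C\delta^{5/2}n+o(n)}p_n .$$
Since $(T-M)N/n\to1/2$ and $R^{\mathcal N}_S(\theta)/2\le\delta^2$, the rate is at least $R^{\mathcal N}_S(\theta)/2-C\delta^{5/2}$.

Now take a general regular family. Average its score $g$ over the cells of a fixed fine partition and rescale to unit variance. This gives a nondecreasing step function $\tilde g$, with $\eta=\mathbb E_{F_0}(g-\tilde g)^2$ as small as desired. Let $\tilde F_\theta\propto e^{\theta\tilde g}F_0$ and $Y_\theta=dF_\theta/d\tilde F_\theta-1$.

Fix $q\ge3$. Under $\tilde F_\theta$, Assumption 2 gives
$$\mathbb EY_\theta=0,\qquad\mathbb EY_\theta^2=(\eta+o(1))\theta^2,\qquad\mathbb E|Y_\theta|^q=O(|\theta|^q).$$
Since $(1+y)^q\le1+qy+C_q(y^2+|y|^q)$ for $y\ge-1$, we have $\mathbb E(1+Y_\theta)^q\le\exp\{(C_q\eta+o(1))\theta^2\}$. Conditioning one observation at a time bounds the $q$th moment of the likelihood ratio of the entire run. Hölder's inequality then gives
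$$R_{\mathrm{IF}(S)}(F)\ge(1-1/q)R_{\mathrm{IF}(S)}(\tilde F)-(C_q\eta+o(1))\delta^2\ge\tfrac12R^{\mathcal N}_S(\theta)-\big(1/q+C_q\eta+o(1)\big)\delta^2 .$$
Choose $q$ large and then $\eta$ small. ∎

For two normal alternatives with means $\delta$ and $-\delta$, equal allocation has rate $\delta^2/2$. The next theorem shows that no strategy can retain a larger fraction than one half of it in all regular families.

**Theorem 2** Let $M=2$ and $c>1/2$. There are two regular families $(F_\theta)$ and $(F'_\theta)$ on three points with the following property for all small $\delta>0$. Every sequential strategy has rate below $c\delta^2/2$ on at least one of the instances $(F_\delta,F_{-\delta})$ and $(F'_{-\delta},F'_\delta)$. If the family is known, rate $\delta^2/2+O(\delta^3)$ is attainable on each, under either labeling.

*Proof.* Let $G$ give masses $p,1-2p,p$ to the points $1,2,3$. Let $g$ and $g'$ be the standardized versions of $\mathbf 1_{\{3\}}$ and $-\mathbf 1_{\{1\}}$. Both are nondecreasing, and their correlation is $\kappa=p/(1-p)$. Put $F_\theta\propto e^{\theta g}G$ and $F'_\theta\propto e^{\theta g'}G$.

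Take $\lambda_1\propto e^{\delta(g-g')/2}G$ and $\lambda_2\propto e^{-\delta(g-g')/2}G$. The relative entropy of $\lambda_x$ with respect to alternative $x$ of either instance is
$$\frac{\delta^2}2\operatorname{Var}_G\Big(\frac{g+g'}2\Big)+O(\delta^3)=\frac{(1+\kappa)\delta^2}4+O(\delta^3).$$
The two instances have different best alternatives, so Lemma 1 bounds one of the rates by this quantity. Choose $p$ with $(1+\kappa)/2<c$.

If the family is known, sample equally and compare the sample means of its score. Chernoff's bound gives rate at least $(\psi(\delta)+\psi(-\delta))/2=\delta^2/2+O(\delta^3)$, where $\psi$ is the log-moment generating function of that score under $G$. ∎

### 3.4 Arbitrary Gaps and Irregular Families

From now on only Assumption 1 is used. We begin with a static allocation in positive proportions $\alpha_1,\dots,\alpha_M$. Say that $x$ *beats* $y$ if $J^+>J^-$, where $P$ and $Q$ are their respective empirical distributions and $\alpha=N_x/(N_x+N_y)$. Select an alternative that beats all others, and select arbitrarily if there is none.

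**Theorem 3** Under Assumption 1, this strategy has rate at least
$$\min_{x\ne x^*}\frac{h^2(F_{x^*},F_x)}{1/\alpha_{x^*}+1/\alpha_x}.$$

*Proof.* A false selection requires that $x^*$ fail to beat some $x$. Then $2J^+\le J$ by Lemma 2(a). Lemma 2(c) gives, on the cells,
$$N_{x^*}\mathrm{KL}(P\|F_{x^*})+N_x\mathrm{KL}(Q\|F_x)\ge\frac{h^2(F_{x^*},F_x)}{1/N_{x^*}+1/N_x}.$$
Apply the method of types and let $n\to\infty$. ∎

For no $M$ can this bound be multiplied by a constant larger than one for all instances and allocations. To see this, append alternatives concentrated at $0$ to the instances in Theorem 2, and take $\alpha_1=\alpha_2$ close to $1/2$. There $h^2(F_\delta,F_{-\delta})=\delta^2+O(\delta^3)$, and likewise for $F'$.

We next choose the allocation from the data. Write $J^+(x,y)$ for the statistic with equal weights, where $P$ and $Q$ are the current empirical distributions of $x$ and $y$. Let $L_M=\frac12+\sum_{k=2}^M\frac1k$.

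---

**Algorithm 2** Isotonic Elimination, IE

**Step 0:** Make all alternatives active and set $k=M$.

**Step 1:** Bring the sample size of each active alternative up to $\lfloor n/(kL_M)\rfloor$.

**Step 2:** For each active $x$, let its *index* be the $\lceil k/4\rceil$th smallest value of $J^+(x,y)$ over the other active $y$.

**Step 3:** Eliminate an alternative with the smallest index and decrease $k$ by one. If $k>1$, return to Step 1. Otherwise select the survivor.

---

The definition of $L_M$ keeps the total sample size at most $n$. The analysis needs an unequally weighted counterpart of Lemma 2(c).

**Lemma 4** Let $F\succeq G$ be distributions on the cells, and let $0<s<1$. If the equal-weight statistic for $P,Q$ satisfies $J^+\le\frac12\log2$, then
$$C_s(F,G)\le8s\,\mathrm{KL}(P\|F)+8\,\mathrm{KL}(Q\|G)+19J^+ .$$

*Proof.* Assume the right side is finite. Put $\tau=2\phi^+-1$ and $\Phi=\mathbb E_\nu\tau^2$. By (2), $\mathbb E_P\tau=-\mathbb E_Q\tau=\Phi$. Pinsker's inequality on each level set gives $\Phi\le2J^+<3/4$. Define the probability distributions
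$$P'=\frac{1-\tau}{1-\Phi}P,\qquad Q'=\frac{1+\tau}{1-\Phi}Q .$$
By (2), $P'$ is stochastically smaller than $Q'$. Moreover, $P'\le8P$, $Q'\le8Q$, and
$$\chi^2(P'\|P)+\chi^2(Q'\|Q)=\frac{2\Phi}{1-\Phi}\le16J^+ .$$
With $P''=(8P-P')/7$, we have
$$\mathrm{KL}(P'\|F)+7\mathrm{KL}(P''\|F)=8\mathrm{KL}(P\|F)+\mathrm{KL}(P'\|P)+7\mathrm{KL}(P''\|P).$$
Since $\mathrm{KL}\le\chi^2$, it follows that $\mathrm{KL}(P'\|F)\le8\mathrm{KL}(P\|F)+\frac87\chi^2(P'\|P)$. The same bound holds for $Q'$, $Q$ and $G$.

It remains to show that $s\mathrm{KL}(P'\|F)+(1-s)\mathrm{KL}(Q'\|G)\ge C_s(F,G)$. Cells with $F=0<G$ lie below the support of $F$, and cells with $G=0<F$ lie above the support of $G$. The stochastic ordering therefore confines both $P'$ and $Q'$ to $\{FG>0\}$. With $H\propto F^sG^{1-s}$, the difference of the two sides equals
$$s\mathrm{KL}(P'\|H)+(1-s)\mathrm{KL}(Q'\|H)+s(1-s)\big(\mathbb E_{Q'}-\mathbb E_{P'}\big)\log(F/G),$$
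which is nonnegative. ∎

**Theorem 4** Under Assumption 1, $R_{\mathrm{IE}}(F)\ge\Gamma(F)/(112L_M)$.

*Proof.* Work on the cells, at a stage with $k$ active alternatives. Let $P_x$ be their empirical distributions. Put $K_x=\mathrm{KL}(P_x\|F_x)$, let $K$ be the sum of the $K_x$ over the active alternatives, and let $b=\lceil k/4\rceil$.

Consider the $2b$ active alternatives with the smallest $K_x$. Each has
$$K_x\le\frac K{k-2b+1}\le\frac{5K}{2k}.$$
Any two of them are comparable under $\succeq$. Lemma 2(a), Lemma 2(b) and the bound $J\le\log2$ thus give
$$\min\{J^+(x,y),J^+(y,x)\}\le\zeta:=\min\Big\{\frac{5K}{2k},\frac{\log2}2\Big\}.$$
There are $b(2b-1)$ pairs, so one of these alternatives attains the minimum on the left against at least $b$ others. Hence the smallest index is at most $\zeta$.

Suppose $x^*$ is eliminated at this stage. Then $J^+(x^*,y)\le\zeta$ for $b$ active alternatives $y$. The worst $\lceil b/2\rceil$ of them all have true rank at least $\lfloor b/2\rfloor+2\ge k/8$. One of these, with rank $j$ say, has $K_y\le8(K-K_{x^*})/k$. Lemma 4 with $s=1/j\le8/k$ gives
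$$C_{1/j}(F_{(1)},F_{(j)})\le\frac{64K_{x^*}}k+\frac{64(K-K_{x^*})}k+\frac{95K}{2k}\le\frac{112K}k .$$
Thus eliminating $x^*$ requires $K\ge k\Gamma_n/112$, where $\Gamma_n\to\Gamma(F)$ is the grouped version of (1). Each active alternative has $\lfloor n/(kL_M)\rfloor$ observations. The method of types and a union bound over stages and active sets finish the proof. ∎

To assess this guarantee, define
$$R^{\mathrm{or}}(F)=\sup_S\ \min_{F'\text{ a relabeling of }F}R_S(F').$$
The strategy in this supremum may be designed with full knowledge of the $M$ distributions.

**Theorem 5** Under Assumption 1, $R^{\mathrm{or}}(F)\le20\,\Gamma(F)$. Consequently, $R_{\mathrm{IE}}(F)\ge R^{\mathrm{or}}(F)/(2240L_M)$.

*Proof.* Label the distributions so that $F_x=F_{(x)}$. Fix $k\ge2$, put $s=1/k$, and suppose $r=C_s(F_1,F_k)<\infty$. We construct data under which the best distribution can be hidden at cost $20r$.

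For $x\le y\le k$, the condition $f_1(w)f_y(w)>0$ implies $f_x(w)>0$. Otherwise a point $w'$ with $f_x(w')>0$ would contradict $F_x\succeq F_y$ if $w'<w$, and $F_1\succeq F_x$ if $w'>w$. We may therefore define probability densities $g_x=f_1^sf_x^{1-s}/Z_x$ for $x\le k$, with laws $G_x$. The density of $G_x$ with respect to $F_x$ is nondecreasing. For $x\le y$, the density of $G_y$ with respect to $G_x$ is nonincreasing. In particular,
$$Z_k=Z_x\,\mathbb E_{G_x}(f_k/f_x)^{1-s}\le Z_x\,\mathbb E_{F_x}(f_k/f_x)^{1-s}\le Z_x .$$
Hence
$$s\mathrm{KL}(G_x\|F_1)+(1-s)\mathrm{KL}(G_x\|F_x)=-\log Z_x\le r .$$
Write $d(y,x)=\mathrm{KL}(G_y\|G_x)$. Since $G_1=F_1$, we have $d(k,1)\le kr$. For $x\le y\le z\le k$, monotonicity of the density ratios gives
$$d(z,x)=d(z,y)+\mathbb E_{G_z}\log(g_y/g_x)\ge d(z,y)+d(y,x), \tag{9}$$
$$\mathrm{KL}(G_y\|F_x)=d(y,x)+\mathbb E_{G_y}\log(g_x/f_x)\le d(y,x)+2r. \tag{10}$$
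Let $D=d(k,1)/(k-1)\le2r$. Choose $j\in\{2,\dots,k\}$ to minimize $d(j,1)-(j-1)D$. This expression vanishes at $1$ and at $k$, so $j$ also minimizes it over $\{1,\dots,k\}$. By (9),
$$d(y,x)\le d(j,x)\le d(j,1)-d(x,1)\le(j-x)D,\qquad x\le y\le j. \tag{11}$$

Define $\lambda_1=G_j$, $\lambda_i=G_{j+2-i}$ for $2\le i\le j$, and $\lambda_i=F_i$ for $i>j$. Fix any counts $N_i$ with sum at most $n$, and any selected alternative. We build the relabeling required by Lemma 1.

Let $L=\lceil\log_2j\rceil$. For $1\le l\le L$, let $i_l$ be the least sampled unselected alternative among $1,\dots,\min(2^l,j)$, taking the smallest label in ties. Put $i_0=1$ and $i_{L+1}=j+1$. The sequence $(i_l)$ is nondecreasing. Assign the distributions as follows.

- Whenever $i_l<i_{l+1}$, alternative $i_l$ receives $F_{j+2-i_{l+1}}$.
- Every other alternative $i\le j$ receives $F_{j+2-i}$.
- Every alternative $i>j$ receives $F_i$.

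This is a relabeling. Its best alternative is $i_L$, which was not selected. By (10), (11) and $i_1\le2$, all its divergences from $\lambda$ are finite, and their sum weighted by the counts is at most
$$2rn+D\Big[\sum_{l=1}^{L-1}2^{l+1}N_{i_l}+(j-1)N_{i_L}\Big].$$
We have $(j-1)N_{i_L}\le n$. For $l<L$, each unselected member of $\{2^{l-1}+1,\dots,2^l\}$ has count at least $N_{i_l}$. These sets are disjoint, and only one alternative is selected, so $\sum_{l=1}^{L-1}2^{l-1}N_{i_l}\le2n$. The total is therefore at most $(2r+9D)n\le20rn$. Apply Lemma 1 and minimize over $k$. ∎

The factor $\log M$ is necessary even in the known Bernoulli family, by the construction of Carpentier and Locatelli (2016). Let $\lambda$ have mean $1/2$ at alternative 1 and mean $1/2-d_x$ at $x\ge2$, where $d_x=x/(4M)$. Obtain $F^x$ by changing mean $x$ to $1/2+d_x$, which has relative entropy at most $9d_x^2$. With $a=\sum_{x=2}^M1/x$, some $x\ge2$ always has $N_x\le n/(xa)$. By Lemma 1, either $R_S(\lambda)=0$ or $R_S(F^x)\le9d_x^2/(xa)$ for some $x$.

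On the other hand, let $H$ be the sum of the inverse squared gaps, counting the smallest gap twice. When $H$ is known, the UCB-E algorithm has rate at least $1/(18H)$ (Audibert et al. 2010, Theorem 1). For $F^x$ we have $H\le2x/d_x^2$. Hence no strategy attains more than a fraction $324/a$ of $R^{\mathrm{or}}$ on all these instances.

## 4 ILLUSTRATION

The following examples are analytic, and no simulations are reported.

*Lognormal alternatives.* Let $\log W_x\sim\mathcal N(\theta_x,1)$ and $\Delta_k=\theta_{(1)}-\theta_{(k)}$. The rate function of a sample mean vanishes above the true mean, so the Glynn–Juneja rate is zero under every allocation. The family is nevertheless regular, and Theorem 1 applies without the logarithmic transformation being known. For arbitrary gaps, $\Gamma(F)=\min_k(k-1)\Delta_k^2/(2k^2)$. This protection has a price. If the data happen to be normal, Theorem 1 guarantees only half of what $S$ achieves on the raw observations.

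*Moving endpoints.* For uniform distributions on $[0,b_x]$, we get $\Gamma(F)=\min_kk^{-1}\log(b_{(1)}/b_{(k)})$. For unit exponential distributions shifted by $a_x$, we get $\Gamma(F)=(a_{(1)}-a_{(2)})/2$. Adding close competitors drives the first quantity to zero and leaves the second unchanged. Algorithm 2 follows both within a factor $O(\log M)$.

*Stochastic ordering alone.* Assumption 1 cannot be weakened to stochastic ordering in Theorems 3 and 4. Let alternative 1 be uniform on $\{1,3,\dots,2m-1\}$, where $m\ge2$. Let alternative 2 be uniform on either $\{0,2,\dots,2m-2\}$ or $\{2,4,\dots,2m\}$. Both instances are stochastically ordered, with $h^2=2$ and $\Gamma=\infty$. Apply Lemma 1 with $\lambda_1=F_1$ and $\lambda_2$ uniform on $\{2,4,\dots,2m-2\}$. Every strategy has rate at most $\log(m/(m-1))$ on one of the two instances, and this tends to zero as $m$ grows.

## 5 CONCLUSION

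Under a monotone likelihood ratio, an unknown family has a bounded cost. On hard instances of regular families, each translation-invariant normal strategy with positive rates can be matched to first order with twice the budget, and the factor two is necessary for two alternatives. On all instances satisfying Assumption 1, the quantity (1) determines the rate attainable with hidden labels up to a factor $O(\log M)$, whether or not the distributions are known.

Several questions remain. For a particular strategy with $M\ge3$, a factor smaller than two may suffice, since additional alternatives carry information about the score. The constants in Theorems 4 and 5 have not been optimized. Finally, all guarantees here concern the limit $n\to\infty$, and the effect of the cell and block sizes at finite budgets remains to be studied.
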